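# A SHORT PROOF OF PATH CONNECTEDNESS OF SOLUTION SETS FOR STRICTLY NATURAL QUASI-CONVEX SET OPTIMIZATION ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Kapoor, Ahmad and Sharma on set optimization under the order relations defined by the Minkowski difference and a closed convex pointed cone with nonempty interior. Suppose that the feasible set is a nonempty compact convex subset of a normed space, and that the objective map is continuous, compact-valued and strictly natural $ml$-type $C$-quasi-convex. The theorem states that the minimal and weak minimal solution sets are then path connected. We obtain the paths by minimizing a convex combination of two explicit functions over the whole feasible set, so no level map is needed. The same argument shows that the two solution sets are equal, nonempty and contractible. It does not use the original assumption that Minkowski differences of objective values are nonempty.

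**Keywords.** Contractibility; Minkowski difference; Path connectedness; Penalty function; Set optimization.

## 1. INTRODUCTION

In set optimization, one minimizes a map whose values are sets, so the notion of solution depends on a rule for comparing sets. The best known rules are the set relations of Kuroiwa [9]. Karaman et al. [8] used the Minkowski difference to define other relations, among them the $ml$-relation, which are partial orders on bounded sets.

A basic question about a solution set is whether any two of its points can be joined inside it. In vector optimization, Peleg [11] proved contractibility of the efficient set of a closed convex subset of a Euclidean space. Makarov and Rachkovski [10] proved arcwise connectedness of efficient sets of convex compacta, and Ginchev [5] treated certain nonconvex sets. In set optimization, Han et al. [6] obtained arcwise connectedness for Kuroiwa's lower relation. Chen and Han [4] obtained contractibility for the lower and upper relations from the unique minimizers of Gerstewitz-type functions.

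For the $ml$-relation, path connectedness is the main result of Kapoor, Ahmad and Sharma [7, Theorem 4.1]. It concerns a continuous, compact-valued, strictly natural $ml$-type $C$-quasi-convex map $F$ on a compact convex set $S$. Their proof minimizes a scalar function over the moving set
$$L(x)=\{y\in S: F(y)\preceq_C^{ml}F(x)\}.$$
This requires separate proofs that $L$ is convex-valued, closed-valued, upper semi-continuous and lower semi-continuous. Three further results compare the solutions on $L(x)$ with those on $S$, identify minimal with weak minimal solutions, and compute $L$ at a solution.

We prove the theorem without these seven results. The constraint $x\in L(z)$ is replaced by a penalty, which measures how much $F(x)$ must be thickened in order to dominate $F(z)$. A solution $z$ is the only minimizer of its own penalty. As the penalty is deformed into a linear scalarization, the minimizer moves through solutions to a point that does not depend on $z$. The feasible set stays fixed, so continuity of this motion follows at once from uniqueness. The proof needs one elementary lemma and the Hahn–Banach separation theorem. It also yields contractibility, and it dispenses with two standing assumptions of [7].

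Several ideas are borrowed. The linear scalarization is that of [7, Lemma 3.2]. Joining efficient points through minimizers of monotone convex functions is an idea from vector optimization; compare [5, 10, 11]. The closest argument in set optimization is the proof of [4, Theorem 3.1], which also builds a contraction from unique minimizers. The continuity step, there and here, is the usual argument for Berge's maximum theorem [3]. Our contribution is a penalty suited to the $ml$-relation, together with the resulting proof.

The paper is arranged as follows. Section 2 fixes the definitions. Section 3 introduces the two scalarizing functions, and Section 4 proves the theorem. Section 5, which the proof does not use, gives a problem covered by our argument for which the level map method fails. Section 6 contains concluding remarks.

## 2. PRELIMINARIES

Throughout, $X$ and $Y\neq\{\mathbf 0\}$ are real normed spaces, $\mathbb B$ is the closed unit ball of $Y$, and $C\subseteq Y$ is a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. Recall that $C+\operatorname{int}C\subseteq\operatorname{int}C$. Since $C$ is pointed, $\mathbf 0\notin\operatorname{int}C$. Separating $\mathbf 0$ from this open convex set, we fix a continuous linear functional $l$ on $Y$ such that
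$$l>0\ \text{ on }\operatorname{int}C,\qquad\text{and hence}\qquad l\geq0\ \text{ on }C.$$

The Minkowski difference of nonempty sets $A,B\subseteq Y$ is $A\mathbin{\dot-}B=\{y\in Y:y+B\subseteq A\}$. Following [8], one writes $A\preceq_C^{ml}B$ if this set meets $-C$, and $A\prec_C^{ml}B$ if it meets $-\operatorname{int}C$. Equivalently,
$$
\begin{aligned}
A\preceq_C^{ml}B&\iff B\subseteq A+c\ \text{ for some }c\in C,\\
A\prec_C^{ml}B&\iff B\subseteq A+c\ \text{ for some }c\in\operatorname{int}C.
\end{aligned}
$$

For a nonempty set $S\subseteq X$ and a map $F:S\rightrightarrows Y$ with nonempty bounded values, we study the problem
$$\min F(x)\quad\text{subject to }x\in S.\tag{P}$$

**Definition 2.1.** [7, Definition 2.2] A point $z\in S$ is

(a) an *$ml$-minimal solution* of (P) if $x\in S$ and $F(x)\preceq_C^{ml}F(z)$ imply $F(x)=F(z)$;

(b) a *weakly $ml$-minimal solution* of (P) if no $x\in S$ satisfies $F(x)\prec_C^{ml}F(z)$.

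These solutions form the sets $ml\text{-}\mathrm{Min}(F,S)$ and $ml\text{-}\mathrm{WMin}(F,S)$, respectively.

**Definition 2.2.** The map $F$ is *continuous* on $S$ if the following hold for each $x\in S$ and each open set $V\subseteq Y$:

(a) if $F(x)\subseteq V$, then $F(x')\subseteq V$ for all $x'\in S$ near $x$ (upper semi-continuity);

(b) if $F(x)$ meets $V$, then $F(x')$ meets $V$ for all $x'\in S$ near $x$ (lower semi-continuity).

**Definition 2.3.** [7, Definition 3.2 (d)] Let $S$ be convex. The map $F$ is *strictly natural $ml$-type $C$-quasi-convex* on $S$ if, whenever $x_1,x_2\in S$ are distinct and $s\in(0,1)$, there are $\lambda\in[0,1]$ and $c\in\operatorname{int}C$ with
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(sx_1+(1-s)x_2)+c.$$

## 3. SCALARIZING FUNCTIONS FOR SET-VALUED MAPS

We now introduce the linear scalarization and the penalty.

**Definition 3.1.** For nonempty compact sets $A,B\subseteq Y$, put
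$$\varphi(A):=\min_{a\in A}l(a),\qquad \rho(A,B):=\inf\{r\geq0: B\subseteq A+c+r\mathbb B\ \text{ for some }c\in C\}.$$

Both numbers are finite, and $\rho(A,B)\geq 0$.

**Lemma 3.1.** *Let $A,A_1,A_2,B\subseteq Y$ be nonempty and compact.*

(a) *If $\lambda A_1+(1-\lambda)A_2\subseteq A+c$ with $\lambda\in[0,1]$ and $c\in C$, then*
$$
\begin{aligned}
\varphi(A)+l(c)&\leq\lambda\varphi(A_1)+(1-\lambda)\varphi(A_2),\\
\rho(A,B)&\leq\lambda\rho(A_1,B)+(1-\lambda)\rho(A_2,B).
\end{aligned}
$$
*In particular, taking $\lambda=1$, the functions $\varphi$ and $\rho(\cdot,B)$ are nondecreasing for $\preceq_C^{ml}$, and $\varphi$ is strictly increasing for $\prec_C^{ml}$.*

(b) *$\rho(A,B)=0$ if and only if $A\preceq_C^{ml}B$.*

(c) *If $F$ is continuous on $S$ with nonempty compact values, then $\varphi(F(x))$ and $\rho(F(x),F(z))$ are continuous functions of $(x,z)\in S\times S$.*

*Proof.* (a) The first inequality follows by minimizing $l$ over both sides of the inclusion. For the second, let $B\subseteq A_i+c_i+r_i\mathbb B$ with $c_i\in C$ and $r_i\geq 0$, $i=1,2$. Then
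$$B\subseteq\lambda B+(1-\lambda)B\subseteq A+\big(c+\lambda c_1+(1-\lambda)c_2\big)+\big(\lambda r_1+(1-\lambda)r_2\big)\mathbb B.$$
Hence $\rho(A,B)\leq\lambda r_1+(1-\lambda)r_2$. Now take the infimum over $r_1$ and $r_2$.

(b) If $A\preceq_C^{ml}B$, then $r=0$ is admissible in the definition of $\rho$. Conversely, let $\rho(A,B)=0$, and choose $c_n\in C$ with $B\subseteq A+c_n+\frac1n\mathbb B$. Each $c_n$ lies within $1/n$ of the compact set $\{b-a:a\in A,\ b\in B\}$, so a subsequence converges to some $c\in C$. For every $b\in B$ we have $\operatorname{dist}(b-c_n,A)\leq1/n$, and therefore $b-c\in A$. Thus $B\subseteq A+c$.

(c) Let $(x_n,z_n)\to(x,z)$ in $S\times S$, and let $\varepsilon>0$. For large $n$,
$$F(x_n)\subseteq F(x)+\varepsilon\mathbb B\qquad\text{and}\qquad F(x)\subseteq F(x_n)+\varepsilon\mathbb B.$$
The first inclusion follows from upper semi-continuity. For the second, cover $F(x)$ by finitely many open balls of radius $\varepsilon/2$ centred in $F(x)$; by lower semi-continuity, $F(x_n)$ eventually meets all of them. The same inclusions hold for $z_n$ and $z$. Inserting them in Definition 3.1 gives, for large $n$,
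$$|\varphi(F(x_n))-\varphi(F(x))|\leq\varepsilon\|l\|,\qquad|\rho(F(x_n),F(z_n))-\rho(F(x),F(z))|\leq2\varepsilon.\qquad\square$$

## 4. PATH CONNECTEDNESS OF THE SOLUTION SETS

A nonempty set $W\subseteq X$ is *contractible* if there is a continuous map $h:[0,1]\times W\to W$ such that $h(0,\cdot)$ is the identity and $h(1,\cdot)$ is constant. Such a set is path connected, because the paths $h(\cdot,z)$ join all its points to one point. The next theorem therefore contains [7, Theorem 4.1].

**Theorem 4.1.** *Let $S\subseteq X$ be nonempty, compact and convex. Let $F:S\rightrightarrows Y$ be a continuous, strictly natural $ml$-type $C$-quasi-convex map with nonempty compact values. Then $ml\text{-}\mathrm{Min}(F,S)$ and $ml\text{-}\mathrm{WMin}(F,S)$ are equal, nonempty and contractible. In particular, both are path connected.*

*Proof.* Write $M=ml\text{-}\mathrm{Min}(F,S)$ and $W=ml\text{-}\mathrm{WMin}(F,S)$. By Lemma 3.1 (a), $F(x)\prec_C^{ml}F(z)$ implies $\varphi(F(x))<\varphi(F(z))$, and in particular $F(x)\neq F(z)$. Hence $M\subseteq W$, and every minimizer of $\varphi\circ F$ on $S$ lies in $W$. Such a minimizer exists by Lemma 3.1 (c), so $W\neq\emptyset$.

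For $(t,z)\in[0,1]\times W$, define
$$g_{t,z}(x):=t\,\varphi(F(x))+(1-t)\,\rho(F(x),F(z)),\qquad x\in S.$$
This expression is jointly continuous in $(t,z,x)$, so $g_{t,z}$ attains its minimum on $S$. For $t=0$, the minimum is $0$ and is attained at $z$.

We first show that the minimizer is unique. Suppose that $x_1\neq x_2$ both minimize $g_{t,z}$, and let $m$ be their midpoint. There are $\lambda\in[0,1]$ and $c\in\operatorname{int}C$ with
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(m)+c.\tag{4.1}$$
Lemma 3.1 (a) gives $g_{t,z}(m)+t\,l(c)\leq\min_S g_{t,z}$, which forces $t=0$. Hence $\rho(F(x_i),F(z))=0$ for $i=1,2$. Apply Lemma 3.1 (a) to (4.1) again, now with the set $A=F(m)+c$ and the vector $\mathbf 0$. This gives $\rho(F(m)+c,F(z))=0$. By Lemma 3.1 (b),
$$F(z)\subseteq F(m)+c+c'\quad\text{for some }c'\in C.$$
Since $c+c'\in\operatorname{int}C$, this contradicts $z\in W$. Thus $g_{t,z}$ has exactly one minimizer on $S$, which we denote by $h(t,z)$.

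Next, $h(t,z)\in M$. Indeed, if $x\in S$ and $F(x)\preceq_C^{ml}F(h(t,z))$, then $g_{t,z}(x)\leq g_{t,z}(h(t,z))$ by Lemma 3.1 (a), and so $x=h(t,z)$. Since $h(0,z)=z$, this also proves $W\subseteq M$. Hence $W=M$.

Finally, $h$ is continuous. Let $(t_n,z_n)\to(t,z)$ in $[0,1]\times W$. Passing to the limit along subsequences in
$$g_{t_n,z_n}(h(t_n,z_n))\leq g_{t_n,z_n}(x),\qquad x\in S,$$
we see that every cluster point of $\{h(t_n,z_n)\}$ minimizes $g_{t,z}$, and so equals $h(t,z)$. As $S$ is compact, $h(t_n,z_n)\to h(t,z)$.

The function $g_{1,z}=\varphi\circ F$ does not depend on $z$, so $h(1,\cdot)$ is constant. Therefore $h$ contracts $W=M$ to a point. $\square$

## 5. APPLICATION TO OBJECTIVE VALUES OF VARYING SHAPE

Two standing assumptions of [7] are absent from Theorem 4.1. One is that a minimal solution exists. The other is that
$$F(x)\mathbin{\dot-}F(y)\neq\emptyset\quad\text{for all }x,y.\tag{5.1}$$

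**Remark 5.1.** Condition (5.1) forces all values of $F$ to be translates of one set. Indeed, suppose that $F(y)+u\subseteq F(x)$ and $F(x)+v\subseteq F(y)$. Then $F(x)+n(u+v)\subseteq F(x)$ for all $n\in\mathbb N$. Boundedness gives $v=-u$, and so $F(x)=F(y)+u$.

The proof in [7] constructs a continuous retraction of $S$ onto the solution set. Without (5.1), such a retraction need not exist. The following example is modelled on the classical convex set with a nonclosed efficient set; see [1].

**Example 5.1.** Let $X=\mathbb R^3$ with the Euclidean norm, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $S$ be the convex hull of $q=(1,0,0)$ and the points $p_\theta=(\cos\theta,\sin\theta,1)$, $0\leq\theta\leq\pi/2$. For $x=(x_1,x_2,x_3)\in S$, define
$$F(x)=\|x\|^2(1,1)+[0,x_1]\times[0,x_2].$$
The set $S$ is compact and convex, $F$ is continuous with compact values, and
$$sF(x)+(1-s)F(y)=F(sx+(1-s)y)+s(1-s)\|x-y\|^2(1,1)$$
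for $x,y\in S$ and $s\in(0,1)$. By Theorem 4.1, the solution set is contractible.

Let $0<\theta\leq\pi/2$, and suppose that $y\in S$ satisfies $F(y)\preceq_C^{ml}F(p_\theta)$. Comparing side lengths gives $y_1\geq\cos\theta$ and $y_2\geq\sin\theta$, so $y_1\cos\theta+y_2\sin\theta\geq1$. This linear function of $y$ equals $1$ at $p_\theta$, and is less than $1$ at $q$ and at every other $p_{\theta'}$. Hence $y=p_\theta$, and $p_\theta$ is $ml$-minimal. The limit point $p_0$ is not $ml$-minimal, since $F(p_0)=F(q)+(1,1)$.

The solution set is therefore not closed, so it is not a retract of $S$. Moreover, $q\in L(p_0)$, whereas $L(p_\theta)=\{p_\theta\}$ for $\theta>0$. Thus the level map $L$ is not lower semi-continuous at $p_0$.

## 6. CONCLUSIONS

For a continuous, compact-valued, strictly natural $ml$-type $C$-quasi-convex map on a nonempty compact convex set, the formula
$$h(t,z)=\operatorname*{argmin}_{x\in S}\big[t\,\varphi(F(x))+(1-t)\,\rho(F(x),F(z))\big]$$
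contracts the common set of minimal and weak minimal solutions to a point. This proves the path connectedness theorem of [7] without the analysis of the level map and without the results on marginal maps that [7] takes from [2]. Since $z$ ranges only over solutions, the argument also covers problems whose solution set is not closed.
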